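\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\lKL}{\underline{\operatorname{KL}}_D}
\newcommand{\uKL}{\overline{\operatorname{KL}}_D}
\newcommand{\eKL}{\operatorname{KL}^{\varepsilon}_D}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pu}{p^{\mathrm{u}}}

\begin{document}

\title{\textbf{A Short Proof of Formal Entropy Bounds for\\ Stochastic Systems with Lipschitz Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{\textit{abstract:}} Trajectory entropy measures how hard a stochastic system is to predict. Van Zutphen, Delimpaltadakis and Antunes recently bounded it through interval Markov chain abstractions. We give a short, self-contained proof of their lower bound and of both their upper bounds, with the same constants, for finite-horizon Markov chains on a box with Lipschitz densities. We also prove that the lower bound converges when the cell diameters tend to zero, and that the upper bounds converge under their refinement condition. The bounds follow from one average over a cell and one telescoping sum, and convergence follows from uniform continuity. The variational problem and the abstraction completeness theory used in the original proof are not needed. Nor is the Markov property of the discretized process, which we show can fail.

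\section{Introduction}

The entropy of the trajectory distribution of a stochastic system is a natural objective whenever the system should be easy, or hard, to anticipate. Its optimization is well developed for finite-state models, including interval Markov chains (IMCs)~\cite{Biondi}, Markov decision processes under temporal logic constraints~\cite{Savas}, and interval Markov decision processes~\cite{Predictable}. For continuous-state models, work on abstractions has concentrated on other objectives. For example, expected finite-horizon costs admit sound bounds that converge under continuity assumptions~\cite{Jaeger}.

Van Zutphen, Delimpaltadakis and Antunes~\cite{Source} connect these two lines of work. They express the entropy of a continuous-state Markov chain through the Kullback--Leibler (KL) divergence of its trajectory density to uniform. Their main result, \cite[Thms.~1--3]{Source}, derives from an IMC abstraction a lower bound, a globally corrected upper bound and a locally corrected upper bound on this divergence. All three converge under suitable refinement.

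Their proof, the only one we know of, has three main parts. The first solves a variational problem for the highest value of a density on a cell, by a perturbation argument, an explicit integration of the optimizer, and a maximization over the location of its peak. The second derives separate recursions for the discrete and continuous divergences and compares value functions by a further induction. The third appeals to the completeness theory of~\cite{Meng} to relate the discretized system to the IMC.

The purpose of this paper is to obtain the same results without these constructions. The divergence and its correction term combine into the single expression
\[
F_c(r)=\sum_j r_j\log\frac{r_j+c}{v_j},
\]
where $r_j$ and $v_j$ are the mass and volume of cell $j$. Averaging the Lipschitz inequality shows that a density is at most $(r_j+c)/v_j$ on that cell, for an explicit $c$. This replaces the variational problem. One telescoping sum then handles the dynamics. It is applied once given the past cells and once given the past states. Finally, all laws of the IMC have step densities uniformly close to the true density, which gives convergence.

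The tools are elementary and have precedents. The averaging estimate appears, for uniform grids, in Pichler, Piantanida and Koliander~\cite[Lemmas~5 and~6]{Pichler}, who derive a different entropy bound from it. Other bounds on the entropy error of quantization are given in~\cite{Kostina,Daniels}. The telescoping sum is a form of the verification argument of robust dynamic programming~\cite{Iyengar,Nilim}. From~\cite{Source} we keep the use of the chain rule, the idea of bounding the density inside the logarithm, and the use of Jensen's inequality for the global correction. Our contribution is to reduce the whole result to these few steps, all of which are proved below.

The shorter route also closes some gaps. The argument in~\cite{Source} treats the discretized trajectory law as one of the Markov laws of the IMC, which it need not be. It deduces convergence of divergences from weak convergence, under which the KL divergence is in general only lower semicontinuous. It also gives no separate argument for the convergence of the local bound.

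Two points of wording in~\cite{Source} have to be made precise. We read its almost-everywhere gradient bound as a Lipschitz bound, which is how its proof uses it. In the limit of the lower bound, we let cell diameters tend to zero, and not merely cell volumes. Under the literal wording, the corresponding claims are false.

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:bounds} presents the bounds. Section~\ref{sec:control} carries them over to controlled systems. Section~\ref{sec:examples} gives counterexamples to the Markov property and to the two literal readings, and Section~\ref{sec:conclusion} concludes. The appendix contains the four deferred proofs.

\section{Markov chains, abstractions and entropy}\label{sec:setup}

We write $\lambda$ for Lebesgue measure, use natural logarithms, and set $0\log0=0$. A \emph{box} is a bounded product of intervals with positive volume. Lipschitz constants refer to the $\ell^1$ norm. For a continuously differentiable $f$ on a box, being $\Lambda$-Lipschitz is thus the same as $\|\nabla f\|_\infty\le\Lambda$.

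\subsection{Markov chains}

Let $x_0,\dots,x_K$ be a Markov chain on a compact box $\cX\subset\mathbb{R}^{n_x}$, with initial density $q_0$ and transition density $q$. Its trajectory lies in $\cS=\cX^{K+1}\subset\mathbb{R}^n$, where $n=(K+1)n_x$, and has density
\begin{equation}\label{eq:T}
T(x_0,\dots,x_K)=q_0(x_0)\prod_{k=1}^K q(x_{k-1},x_k).
\end{equation}

\begin{assumption}\label{ass}
The functions $q_0$ on $\cX$ and $q$ on $\cX\times\cX$ are $L_{\nabla q}$-Lipschitz.
\end{assumption}

Let $L_q$ be a common upper bound for $q_0$ and $q$, and let $L$ be any Lipschitz constant of $T$. One valid choice is $L=2L_q^KL_{\nabla q}$: change the factors of~\eqref{eq:T} one at a time, and note that each $x_k$ occurs in at most two of them. The densities are allowed to vanish.

\subsection{Discretization and abstraction}

Partition $\cX$ into finitely many boxes $(\cX_i)_{i\in X}$, called cells, and let $\delta$ be their longest side. The products $\cS_t=\cX_{i_0}\times\dots\times\cX_{i_K}$, for $t=(i_0,\dots,i_K)\in S=X^{K+1}$, partition $\cS$. Put
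\[
p_t=\int_{\cS_t}T,\qquad \pi_j=\int_{\cX_j}q_0,\qquad P_x(j)=\int_{\cX_j}q(x,y)\,\mathrm{d}y .
\]
Let $\mathbb{P}_i$ be the set of probability vectors $r$ on $X$ such that
\begin{equation}\label{eq:intervals}
\inf_{x\in\cX_i}P_x(j)\le r_j\le\sup_{x\in\cX_i}P_x(j)\qquad\text{for all }j\in X.
\end{equation}
This set is compact and contains $P_x$ for every $x\in\cX_i$. The IMC abstraction $\mathbb{T}$ consists of the laws on $S$ of all Markov chains with initial distribution $\pi$ and time-varying transition rows $P_k(i)\in\mathbb{P}_i$.

\subsection{Entropy quantification}

Let $U$ be the uniform density on $\cS$, and let $\pu_t=\lambda(\cS_t)/\lambda(\cS)$. The quantity to be bounded and its discrete counterpart are
\[
\KL(T\|U)=\int_\cS T\log\frac TU,\qquad \KL_D(p'\|\pu)=\sum_{t\in S}p'_t\log\frac{p'_t}{\pu_t}.
\]
We write $\lKL$ and $\uKL$ for the minimum and maximum of $\KL_D(p'\|\pu)$ over $p'\in\mathbb{T}$. The corrections involve the constants
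\[
c_T=\frac n2L\,\delta^{n+1},\qquad c_q=\frac{n_x}2L_{\nabla q}\,\delta^{n_x+1}.
\]

A dilation of the state space by $a>0$ multiplies $\delta$, $L$ and $L_{\nabla q}$ by $a$, $a^{-n-1}$ and $a^{-n_x-1}$, respectively. It leaves $c_T$, $c_q$, all cell probabilities and all divergences unchanged. \emph{We may therefore assume $\lambda(\cX)=1$.} Then $\KL(T\|U)=\int T\log T$. Moreover $|X|\delta^{n_x}\ge1$, so
\begin{equation}\label{eq:mesh}
\delta\le|X|\delta^{n_x+1}\le|S|\delta^{n+1}.
\end{equation}
All limits are taken along arbitrary sequences of partitions, with the system, $K$, $L$ and $L_{\nabla q}$ fixed.

\section{Bounding System Entropy}\label{sec:bounds}

Section~\ref{sec:construction} states three lemmas and derives the bounds from them. Theorems~\ref{thm:lower}--\ref{thm:local} are numbered as in~\cite{Source}. Section~\ref{sec:computation} comments on their computation.

\subsection{Bound construction}\label{sec:construction}

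For $c\ge0$ and a probability vector $r$ indexed by cells of volumes $v_j$, define the continuous function
\[
F_c(r)=\sum_{j:\,r_j>0}r_j\log\frac{r_j+c}{v_j}.
\]
We use it for both state cells and trajectory cells. In particular, $\KL_D(p'\|\pu)=F_0(p')$. For $c=\frac m2\Lambda\delta^{m+1}$, the difference $F_c(r)-F_0(r)=\sum_j r_j\log(1+c/r_j)$ is the correction called $\varepsilon(r,m,\Lambda,\delta)$ in~\cite{Source}.

\begin{lemma}[Cell Averaging]\label{lem:cell}
Consider $N$ disjoint boxes in $\mathbb{R}^m$ with sides at most $\delta$. Let $f$ be a probability density on their union that is $\Lambda$-Lipschitz on each box, and let $r$ be the vector of its masses on the boxes. Then, with $c=\frac m2\Lambda\delta^{m+1}$,
\begin{equation}\label{eq:cell}
F_0(r)\le\int f\log f\le F_c(r).
\end{equation}
Moreover, for every probability vector $r$ on the boxes and every $c\ge0$,
\begin{equation}\label{eq:shift}
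F_c(r)\le F_0(r)+\log(1+Nc).
\end{equation}
\end{lemma}

\textit{Proof:} See Appendix~\ref{apx:cell}. \qed

\medskip
Next, for a continuous function $F$ of probability vectors on $X$, define $B(F)$ by the backward recursion
\begin{equation}\label{eq:bellman}
V_K=0,\qquad V_{k-1}(i)=\max_{r\in\mathbb{P}_i}\big\{F(r)+r^\top V_k\big\},\qquad B(F)=F(\pi)+\pi^\top V_0 .
\end{equation}
The function $\Phi^\varepsilon(r,V)$ of~\cite{Source} equals $F_{c_q}(r)+r^\top V$. The locally corrected bound defined there is therefore
\[
\eKL:=B(F_{c_q}).
\]

Let $I_0,\dots,I_K$ be random elements of $X$, not necessarily Markov. We call random probability vectors $R_0,\dots,R_K$ a \emph{forecast} for them if
\begin{equation}\label{eq:forecast}
R_0=\pi,\qquad R_k\in\mathbb{P}_{I_{k-1}}\ \text{a.s. for }k\ge1,\qquad \E R_k(j)=\operatorname{Prob}(I_k=j)\ \text{for all }k,j.
\end{equation}

\begin{lemma}[Telescoping]\label{lem:tel}
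Every forecast satisfies $\E\sum_{k=0}^KF(R_k)\le B(F)$. Equality holds for some Markov chain with law in $\mathbb{T}$, with $R_k=P_{k-1}(I_{k-1})$ for $k\ge1$.
\end{lemma}

\textit{Proof:} See Appendix~\ref{apx:tel}. \qed

\medskip
Forecasting each cell from the earlier cells compares $p$ with the abstraction, whether or not $p\in\mathbb{T}$.

\begin{lemma}[Soundness and Convergence]\label{lem:abs}
Under Assumption~\ref{ass},
\[
-B(-F_0)=\lKL\le\KL_D(p\|\pu)\le\uKL=B(F_0),
\]
and all these quantities tend to $\KL(T\|U)$ as $\delta\to0$.
\end{lemma}

\textit{Proof:} See Appendix~\ref{apx:abs}. \qed

\begin{theorem}[Lower Bound]\label{thm:lower}
Under Assumption~\ref{ass},
\[
\KL(T\|U)\ge\KL_D(p\|\pu)\ge\lKL,
\]
and both lower bounds tend to $\KL(T\|U)$ as $\delta\to0$.
\end{theorem}

\textit{Proof:} Apply the first inequality of~\eqref{eq:cell} to $f=T$, and use Lemma~\ref{lem:abs}. \qed

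\begin{theorem}[Global Upper Bound]\label{thm:global}
Under Assumption~\ref{ass},
\[
\KL(T\|U)\le\KL_D(p\|\pu)+\log\Big(1+\frac n2|S|L\delta^{n+1}\Big)\le\uKL+\log\Big(1+\frac n2|S|L\delta^{n+1}\Big).
\]
Both upper bounds tend to $\KL(T\|U)$ if $|S|\delta^{n+1}\to0$.
\end{theorem}

\textit{Proof:} Lemma~\ref{lem:cell} with $f=T$ gives $\KL(T\|U)\le F_{c_T}(p)\le F_0(p)+\log(1+|S|c_T)$. The rest follows from Lemma~\ref{lem:abs}, since $|S|\delta^{n+1}\to0$ forces $\delta\to0$ by~\eqref{eq:mesh}. \qed

\medskip
Forecasting each cell from the earlier \emph{states} gives the local bound. The second inequality below and the weaker refinement condition are small additions to~\cite[Thm.~3]{Source}.

\begin{theorem}[Local Upper Bound]\label{thm:local}
Under Assumption~\ref{ass},
\[
\KL(T\|U)\le\eKL\le\uKL+(K+1)\log(1+|X|c_q).
\]
Furthermore, $\eKL\to\KL(T\|U)$ if $|X|\delta^{n_x+1}\to0$, and in particular if $|S|\delta^{n+1}\to0$.
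\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:local}. \qed

\subsection{Computational considerations}\label{sec:computation}

The three bounds are obtained by running~\eqref{eq:bellman} with $F=-F_0$, $F_0$ and $F_{c_q}$. The initial term $F(\pi)$ must be included. It is present in the statement of~\cite[Thm.~3]{Source}, but not in the values returned by~\cite[Alg.~1]{Source}.

The second derivative of $u\log(u+c)$ is $(u+2c)/(u+c)^2$, which is positive for $u>0$. Hence $F_c$ is convex, although the correction $F_c-F_0$ is concave. The maxima for both upper bounds are thus attained at vertices of $\mathbb{P}_i$, as asserted in~\cite[Remark~3]{Source}.

\section{Entropy-Regularized Control}\label{sec:control}

The same argument covers closed-loop systems, whose densities may jump between cells. Let $(q^u)$ be finitely many transition densities that, together with $q_0$, satisfy Assumption~\ref{ass} and are bounded by $L_q$. Let $\mathbb{P}_i(u)$ be the associated sets~\eqref{eq:intervals}, and let $g(x,u)$ be a bounded measurable stage cost. Fix a policy that applies action $\mu_k(i)$ in cell $i$ at time $k<K$. Denote its trajectory density by $T^\mu$ and its expected total cost by $J^\mu$.

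Define $\overline B^\mu(F)$ as in~\eqref{eq:bellman}, with the step
\[
V_k(i)=\sup_{x\in\cX_i}g(x,\mu_k(i))+\max_{r\in\mathbb{P}_i(\mu_k(i))}\big\{F(r)+r^\top V_{k+1}\big\}.
\]
Define $\underline B^\mu(F)$ in the same way with an infimum and a minimum.

\begin{corollary}[Closed-Loop Bounds]
In this setting, with $L=2L_q^KL_{\nabla q}$,
\[
\underline B^\mu(F_0)\le J^\mu+\KL(T^\mu\|U)\le\min\Big\{\overline B^\mu(F_0)+\log(1+|S|c_T),\ \overline B^\mu(F_{c_q})\Big\}.
\]
\end{corollary}

\textit{Proof:} Let $I_k$ be the cell of $x_k$, and now require $R_{k+1}\in\mathbb{P}_{I_k}(\mu_k(I_k))$ in~\eqref{eq:forecast}. Adding the stage cost to each term of the sum in Appendix~\ref{apx:tel}, and reversing the inequalities for the minimum, gives
\[
\underline B^\mu(F)\le J^\mu+\E\sum_{k=0}^KF(R_k)\le\overline B^\mu(F).
\]
For the forecast from earlier cells, \eqref{eq:chain} gives $\E\sum_kF_0(R_k)=F_0(p^\mu)$, where $p^\mu$ is the discretization of $T^\mu$. On each $\cS_t$ the actions are fixed, so $T^\mu$ is $L$-Lipschitz there. Lemma~\ref{lem:cell} then gives $0\le\KL(T^\mu\|U)-F_0(p^\mu)\le\log(1+|S|c_T)$, which proves the two bounds involving $F_0$. For the forecast from earlier states, the first two steps of~\eqref{eq:local} give $\KL(T^\mu\|U)\le\E\sum_kF_{c_q}(R_k)$, which proves the remaining bound. \qed

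\section{Examples}\label{sec:examples}

These examples support the remarks in the introduction. The proofs do not depend on them.

\subsection{The Discretized Process Need Not Be Markov}

Take $\cX=[-\frac12,\frac12]$, $q_0=1$, $q(x,y)=1+xy$ and $K=2$. Split $\cX$ at $0$ and label the cells by their signs $\pm1$. On cell $i$, the mean of $x$ is $i/4$ and the mean of $x^2$ is $1/12$. Therefore
\[
p_{(i_0,i_1,i_2)}=\frac18\Big(1+\frac{i_0i_1}{16}+\frac{i_1i_2}{16}+\frac{i_0i_2}{192}\Big).
\]
Under this law $\E[I_0I_2\mid I_1]=1/192$, whereas $\E[I_0\mid I_1]\,\E[I_2\mid I_1]=1/256$. Thus $p$ is not Markov, and $p\notin\mathbb{T}$.

\subsection{The Two Points of Wording}

An almost-everywhere gradient bound on a merely continuous density is not enough. On $\cX=[0,1]$, let $q=1$ and let $q_0$ be twice the Cantor function. All gradients vanish almost everywhere, so the literal wording permits $L=L_{\nabla q}=0$. With a single cell, both upper bounds would then be $0$, while $\KL(T\|U)>0$.

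Vanishing cell volumes are not enough for the limit in Theorem~\ref{thm:lower}. On $\cX=[0,1]^2$, let $q=1$ and $q_0(y_1,y_2)=2y_1$, and cut only the second coordinate into $N$ equal parts. Then $p=\pu$ for every $N$, while $\KL(T\|U)=\log2-\frac12>0$. Theorems~\ref{thm:global} and~\ref{thm:local} are unaffected, because their refinement conditions already imply $\delta\to0$.

\section{Conclusions and Discussion}\label{sec:conclusion}

For finite-horizon Markov chains on a box with Lipschitz densities, the entropy bounds of~\cite{Source} follow from a cell average and a telescoping sum. Their convergence, under the stated refinement conditions, follows from uniform continuity. The global and local corrections are the same estimate, applied to the trajectory density in one case and to each transition density in the other. We have not tried to improve the constants or to treat infinite horizons.

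\begin{thebibliography}{99}

\bibitem{Source} M.~J.~T.~C. van Zutphen, G.~Delimpaltadakis, and D.~Antunes, ``Formal entropy-regularized control of stochastic systems,'' arXiv:2603.05021, March 2026.

\bibitem{Biondi} F.~Biondi, A.~Legay, B.~F. Nielsen, and A.~Wasowski, ``Maximizing entropy over Markov processes,'' \emph{Journal of Logical and Algebraic Methods in Programming}, vol.~83, 2014.

\bibitem{Savas} Y.~Savas, M.~Ornik, M.~Cubuktepe, M.~O. Karabag, and U.~Topcu, ``Entropy maximization for Markov decision processes under temporal logic constraints,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, 2020.

\bibitem{Predictable} M.~van Zutphen, G.~Delimpaltadakis, M.~Heemels, and D.~Antunes, ``Predictable interval MDPs through entropy regularization,'' in \emph{IEEE Conference on Decision and Control}, 2024.

\bibitem{Jaeger} M.~Jaeger, G.~Bacci, G.~Bacci, K.~G. Larsen, and P.~G. Jensen, ``Approximating Euclidean by imprecise Markov decision processes,'' arXiv:2006.14923, 2020.

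\bibitem{Meng} Y.~Meng and J.~Liu, ``Robustly complete finite-state abstractions for verification of stochastic systems,'' arXiv:2205.01854, 2022.

\bibitem{Pichler} G.~Pichler, P.~Piantanida, and G.~Koliander, ``On the estimation of information measures of continuous distributions,'' arXiv:2002.02851, 2020.

\bibitem{Kostina} V.~Kostina, ``Data compression with low distortion and finite blocklength,'' \emph{IEEE Transactions on Information Theory}, vol.~63, pp.~4268--4285, 2017.

\bibitem{Daniels} S.~M. Daniels, S.~H. D'Ambrosia, M.~R. DeWeese, and A.~Sahai, ``The entropy of floating-point numbers,'' arXiv:2605.11546, 2026.

\bibitem{Iyengar} G.~N. Iyengar, ``Robust dynamic programming,'' \emph{Mathematics of Operations Research}, vol.~30, pp.~257--280, 2005.

\bibitem{Nilim} A.~Nilim and L.~El~Ghaoui, ``Robustness in Markov decision problems with uncertain transition matrices,'' in \emph{Advances in Neural Information Processing Systems}, pp.~839--846, 2003.

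\end{thebibliography}

\appendix
\part*{Appendix}

\section{Cell averaging (Lemma~\ref{lem:cell})}\label{apx:cell}

Boxes with $r_j=0$ contribute nothing, and we omit them. Jensen's inequality for $u\log u$ on each box gives the first inequality in~\eqref{eq:cell}.

For the second, fix $x$ in box $j$ and average $f(x)\le f(y)+\Lambda\|x-y\|_1$ over $y$ in that box. The mean distance from a point of an interval to a uniform point of that interval is at most half its length. Since $v_j\le\delta^m$,
\[
f(x)\le\frac{r_j}{v_j}+\frac m2\Lambda\delta\le\frac{r_j+c}{v_j}.
\]
Using this bound inside the logarithm gives $\int f\log f\le F_c(r)$.

Finally, by concavity of the logarithm,
\[
F_c(r)-F_0(r)=\sum_jr_j\log\frac{r_j+c}{r_j}\le\log\sum_j(r_j+c)\le\log(1+Nc).
\]
\qed

\section{Telescoping (Lemma~\ref{lem:tel})}\label{apx:tel}

For $k\ge1$, the recursion~\eqref{eq:bellman} and $R_k\in\mathbb{P}_{I_{k-1}}$ give $F(R_k)\le V_{k-1}(I_{k-1})-R_k^\top V_k$. Taking expectations and using~\eqref{eq:forecast},
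\[
\E F(R_k)\le\E V_{k-1}(I_{k-1})-\E V_k(I_k).
\]
Over $k=1,\dots,K$, the right-hand sides sum to $\E V_0(I_0)=\pi^\top V_0$. Adding $F(R_0)=F(\pi)$ proves the bound. Every step is an equality for the Markov chain started from $\pi$ whose rows are maximizers in~\eqref{eq:bellman}. \qed

\section{Soundness and convergence (Lemma~\ref{lem:abs})}\label{apx:abs}

\textit{Soundness.} Let $(I_0,\dots,I_K)$ have law $p'\in\mathbb{T}\cup\{p\}$, and let $R_k$ be the conditional law of $I_k$ given $I_0,\dots,I_{k-1}$. Since $p'_{(I_0,\dots,I_K)}=\prod_kR_k(I_k)$,
\begin{equation}\label{eq:chain}
\KL_D(p'\|\pu)=\E\sum_{k=0}^K\log\frac{R_k(I_k)}{\lambda(\cX_{I_k})}=\E\sum_{k=0}^KF_0(R_k).
\end{equation}
To see that $(R_k)$ is a forecast, we need only check that $R_k\in\mathbb{P}_{I_{k-1}}$. For $p'\in\mathbb{T}$ this holds by definition. For $p'=p$, take $I_k$ to be the cell of $x_k$. Then $R_k=\E[P_{x_{k-1}}\mid I_0,\dots,I_{k-1}]$ is an average of vectors in $\mathbb{P}_{I_{k-1}}$, and averaging preserves~\eqref{eq:intervals}.

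Lemma~\ref{lem:tel} with $F=\pm F_0$ now places~\eqref{eq:chain} in the interval $[-B(-F_0),B(F_0)]$, and shows that both endpoints are attained in $\mathbb{T}$.

\medskip
\textit{Convergence.} Let $x\in\cX_i$, $y\in\cX_j$ and $r\in\mathbb{P}_i$. By~\eqref{eq:intervals}, both $r_j/\lambda(\cX_j)$ and $q(x,y)$ lie between the infimum and the supremum of $q$ on $\cX_i\times\cX_j$. They therefore differ by at most $h=2n_xL_{\nabla q}\delta$. Likewise, $|\pi_j/\lambda(\cX_j)-q_0(y)|\le h$.

For $p'\in\mathbb{T}$, let $T'$ be the step density equal to $p'_t/\lambda(\cS_t)$ on $\cS_t$. It is a product of $K+1$ such ratios, each within $h$ of the corresponding factor of~\eqref{eq:T}. Hence, as $\delta\to0$,
\[
\sup_{\cS}|T'-T|\le(L_q+h)^{K+1}-L_q^{K+1}\to0 .
\]
The function $u\log u$ is uniformly continuous on bounded subsets of $[0,\infty)$. Thus $\KL_D(p'\|\pu)=\int T'\log T'$ tends to $\int T\log T$, uniformly over $p'\in\mathbb{T}$. So $\lKL$ and $\uKL$ tend to $\KL(T\|U)$, as does $\KL_D(p\|\pu)$, which lies between them. \qed

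\section{Local upper bound (Thm.~\ref{thm:local})}\label{apx:local}

Let $f_k$ be the density of $x_k$ given the earlier states, so that $f_0=q_0$ and $f_k=q(x_{k-1},\cdot)$. The cell masses of these densities, $R_0=\pi$ and $R_k=P_{x_{k-1}}$, form a forecast for the cells of $x_0,\dots,x_K$. We have $\log T(x_0,\dots,x_K)=\sum_k\log f_k(x_k)$ almost surely, and each term is integrable because $f_k|\log f_k|$ is uniformly bounded. Conditioning each term on the earlier states, and then applying Lemmas~\ref{lem:cell} and~\ref{lem:tel}, gives
\begin{equation}\label{eq:local}
\KL(T\|U)=\E\sum_{k=0}^K\int_\cX f_k\log f_k\le\E\sum_{k=0}^KF_{c_q}(R_k)\le B(F_{c_q})=\eKL.
\end{equation}

By~\eqref{eq:bellman}, $B$ is monotone in $F$, and $B(F+a)=B(F)+(K+1)a$ for constants $a$. So~\eqref{eq:shift} gives
\[
B(F_{c_q})\le B(F_0)+(K+1)\log(1+|X|c_q),
\]
where $B(F_0)=\uKL$ by Lemma~\ref{lem:abs}. By~\eqref{eq:mesh}, either refinement condition implies both $|X|c_q\to0$ and $\delta\to0$. The right-hand side then tends to $\KL(T\|U)$, again by Lemma~\ref{lem:abs}. \qed

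\end{document}
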